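\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mM}{\mathcal{M}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CP}{\operatorname{CP}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\cobar}{\overline{\operatorname{co}}}

\title{Two Manifestations of Imprecision:\\ A Short Proof by Random Choice of Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When independent data are drawn from probability measures that vary within a set, relative
frequencies need not converge. Fr\"ohlich and Williamson showed that the attainable sets of cluster
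points are exactly the nonempty closed connected subsets of the closed convex hull of that set, even
if each of its measures has to be approached infinitely often. We give a short, self-contained proof
of this theorem in full. Instead of steering the running average by an iterative algorithm, we draw
the measures themselves at random, on the fixed blocks between consecutive factorials. The strong
law of large numbers, which is needed for the data anyway, then reduces the construction to one
inequality.
\end{abstract}

\section{Introduction}
The i.i.d.\ model lets a single probability govern every observation. Settings such as dataset shift
or learning from several sources suggest using a \emph{set} of probabilities instead. The
frequentist study of such sets goes back to \citet{walleyfine}. In this tradition, \citet{fw}
consider the \emph{non-stationary, locally precise} data model, in which observations are
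independent and the $i$-th has a distribution $m_i$ from a given set $\mM$. They identify two ways
in which the imprecision of $\mM$ shows in the data:
\begin{itemize}
\item \emph{Aggregate irregularity}: relative frequencies may have a whole set $\mN$ of cluster
points.
\item \emph{Local regularity}: along suitable subsequences of the data, relative frequencies
converge to any given cluster point of the measures $m_i$.
\end{itemize}
Their main theorem determines which sets $\mN$ occur for a given $\mM$, and shows that each of them
is compatible with all measures in $\mM$ being cluster points of the $m_i$. Its proof constructs the
$m_i$ by a nested iteration that rests on seven lemmas and six sequences of parameters.

We show that this iteration can be dropped. A point in the convex hull of $\mM$ is the expectation
of a random element of $\mM$. If the measures are drawn independently, the strong law lets us
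replace each of them by its expectation. It then suffices to move the expectation slowly through
$\mN$, changing it at the times $1!,2!,3!,\dots$. The tools are classical; our contribution is the
short route to the theorem which they provide.

Section~\ref{sec:models} fixes the setting and two elementary lemmas. In Section~\ref{sec:main} we
state and prove the theorem, and compare the argument to the original one
(Section~\ref{sec:comparefw}) and to related work (Section~\ref{sec:compareother}).
Section~\ref{sec:discussion} closes with a brief discussion.

\textit{Intended readers.} The paper is for anyone who wants to check, teach or adapt the theorem.
A first course in measure-theoretic probability suffices. No result of \citet{fw} is assumed.

\textit{Notation.} We write $\co(A)$ for the convex hull of $A$ and $\cobar(A)$ for its closure. The
norm is Euclidean. For a sequence $(a_n)$, we set $\bar a_n\coloneqq\frac1n\sum_{i=1}^n a_i$, and
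$\CP(a_n)$ denotes its set of cluster points, that is, of limits of subsequences.

\section{Data Models}\label{sec:models}
Let $\Omega=\{\omega^1,\dots,\omega^k\}$ be finite. Probability measures on $\Omega$ are points of
the compact simplex $\Delta^k\coloneqq\{p\in[0,1]^k:\sum_{s}p_s=1\}$, and any two of them are at
distance at most $2$. Let $\lambda$ be the Lebesgue measure on the set of seeds
$\mathcal Z\coloneqq[0,1)$.

\begin{definition}[\citealp{fw}]
The non-stationary, locally precise data model with probabilities $m_1,m_2,\ldots\in\Delta^k$ is
given by a generator $G(z)=(W_1(z),W_2(z),\dots)$, where the $W_i:\mathcal Z\to\Omega$ are Borel
measurable and
\[
\lambda\{z: W_1(z)=\omega_1,\dots,W_n(z)=\omega_n\}=\prod_{i=1}^n m_i(\{\omega_i\})
\]
for all $n\in\mathbb N$ and $\omega_1,\dots,\omega_n\in\Omega$.
\end{definition}

In words, the $W_i$ are independent and $W_i$ has law $m_i$. Independent variables with any
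prescribed sequence of laws on finite sets exist on $(\mathcal Z,\lambda)$
\citep[Section~4.6]{williams}. Writing $\delta_\omega\in\Delta^k$ for the point mass at $\omega$,
the vector of \emph{relative frequencies} is
\[
r_n^{G(z)}\coloneqq\frac1n\sum_{i=1}^n\delta_{W_i(z)}.
\]

\subsection{Background on Averages and Cluster Points}
The facts in this subsection are well known, and we prove them to keep the argument complete. The
first is the strong law of large numbers for bounded variables.

\begin{lemma}\label{lem:slln}
If $X_1,X_2,\dots$ are independent $\Delta^k$-valued random variables, then
$\bar X_n-\E[\bar X_n]\to0$ almost surely.
\end{lemma}

Its short proof is in Appendix~\ref{app:slln}. We also use two observations about cluster points.
\begin{enumerate}[label=\textbf{C\arabic*.},ref=C\arabic*]
\item\label{c1} The cluster points of a sequence do not change if we add a sequence tending to $0$,
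or if we replace each term by finitely many (at least one) consecutive copies of it.
\item\label{c2} Every nonempty $A\subseteq\Delta^k$ contains a sequence that clusters at each point
of $A$: list a countable dense subset of $A$ so that each element appears infinitely often.
\end{enumerate}
Call a sequence $(x_j)$ \emph{slow} if $x_{j+1}-x_j\to0$.

\begin{lemma}\label{lem:slow}
(a) Every nonempty closed connected $\mN\subseteq\Delta^k$ contains a slow sequence $(x_j)$ with
$\CP(x_j)=\mN$. (b) For every slow sequence $(x_j)$ in $\Delta^k$, the set $\CP(x_j)$ is nonempty,
closed and connected.
\end{lemma}

\begin{proof}
(a) Given $\varepsilon>0$, call two points of $\mN$ equivalent if they are joined by a finite chain
in $\mN$ with steps shorter than $\varepsilon$. The classes are open in $\mN$, so by connectedness
there is only one. Now take a sequence $(c_l)$ in $\mN$ as in \ref{c2}, and join each $c_l$ to
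$c_{l+1}$ by such a chain with $\varepsilon=1/l$. The resulting sequence is slow. It clusters at
every point of $\mN$ since $(c_l)$ does, and nowhere else since $\mN$ is closed.

(b) The set $\CP(x_j)$ is closed, and by compactness of $\Delta^k$ it is nonempty and the distance
from $x_j$ to it tends to $0$. Suppose it is the union of disjoint nonempty closed sets $A$ and $B$,
and let $3\varepsilon>0$ be their distance. For all large $j$, the point $x_j$ is within
$\varepsilon$ of $A$ or of $B$, and $\|x_{j+1}-x_j\|<\varepsilon$. Such a step cannot change sides.
So the sequence eventually stays within $\varepsilon$ of one of the two sets, and the other contains
no cluster point, a contradiction.
\end{proof}

\section{Cluster Points in Non-Stationary, Locally Precise Data Models}\label{sec:main}
The idea of the proof is visible for the two coins of \citet{cozman}.

\begin{example}\normalfont
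Two coins show heads with probabilities $1/3$ and $2/3$. We want a schedule of coins under which the
frequency of heads tends to a given $q\in[1/3,2/3]$. At each index, independently, schedule the
second coin with probability $3q-1$ and the first otherwise. The scheduled bias has expectation $q$,
so by the strong law almost every schedule has limiting average bias $q$. Fix such a schedule and
toss the coins. By the strong law again, the frequency of heads tends to $q$ almost surely.
\end{example}

Letting $q$ move slowly gives the general result.

\begin{theorem}[{\citealp[Theorem~3.4]{fw}}]\label{thm:main}
Let $\emptyset\ne\mM\subseteq\Delta^k$ and $\mN\subseteq\Delta^k$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\mN$ is a nonempty closed connected subset of $\cobar(\mM)$.
\item There are $m_1,m_2,\ldots\in\mM$ whose data model satisfies
\begin{equation}\label{eq:main}
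\lambda\left\{z\in\mathcal Z:\ \CP\big(r_n^{G(z)}\big)=\CP(\bar m_n)=\mN\right\}=1 .
\end{equation}
\end{enumerate}
When they hold, the sequence in (ii) can be chosen so that also $\mM\subseteq\CP(m_i)$.
\end{theorem}

Note that $\mM$ need not be closed, convex or measurable.

\subsection{Proof of the Main Theorem}

\begin{proof}
For any choice of the $m_i$, the variables $\delta_{W_i}$ are independent with expectations $m_i$.
By Lemma~\ref{lem:slln} and \ref{c1}, $\CP(r_n^{G(z)})=\CP(\bar m_n)$ almost surely. Hence
\eqref{eq:main} holds if and only if $\CP(\bar m_n)=\mN$.

\medskip\noindent\textbf{Forward direction.}
Assume (i). Take $(x_j)$ in $\mN$ as in Lemma~\ref{lem:slow}(a), and choose $q_j\in\co(\mM)$ with
$\|q_j-x_j\|<1/j$. Then $(q_j)$ is slow and $\CP(q_j)=\mN$. Being a convex combination, $q_j$ is the
mean of a distribution $\nu_j$ on finitely many points of $\mM$. Take $(d_j)$ in $\mM$ as in
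\ref{c2}, and let $X_1,X_2,\dots$ be independent $\mM$-valued random variables with
\[
X_{j!}=d_j,\qquad X_i\sim\nu_j\quad\text{for } j!<i<(j+1)! .
\]
For $n\ge2$, define $j=j(n)$ by $j!\le n<(j+1)!$. Each index $i\le n$ has
$\E[X_i]\in\{q_{j-1},q_j\}$, unless $i\le(j-1)!$ or $i=j!$. There are $(j-1)!+1\le2n/j$ such
exceptions, and for them $\|\E[X_i]-q_j\|\le2$. Therefore
\begin{equation}\label{eq:key}
\big\|\E[\bar X_n]-q_j\big\|\ \le\ \|q_{j-1}-q_j\|+\frac4j\ \longrightarrow\ 0\qquad(n\to\infty).
\end{equation}
By Lemma~\ref{lem:slln}, almost every realization $(m_i)$ of $(X_i)$ thus satisfies
$\bar m_n-q_{j(n)}\to0$. Fix one. Then $\CP(\bar m_n)=\CP(q_j)=\mN$ by \ref{c1}, and
$\mM\subseteq\CP(m_i)$ because $m_{j!}=d_j$. This proves (ii) and the additional claim.

\medskip\noindent\textbf{Backward direction.}
Assume (ii), so that $\mN=\CP(\bar m_n)$. The averages lie in $\co(\mM)$, whence
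$\mN\subseteq\cobar(\mM)$. They form a slow sequence, since
$\bar m_{n+1}-\bar m_n=(m_{n+1}-\bar m_n)/(n+1)$. Lemma~\ref{lem:slow}(b) gives (i).
\end{proof}

\begin{remark}\label{rem:greedy}\normalfont
The theorem does not need this, but a suitable realization can also be selected by a deterministic
rule, in the manner of \citet{blackwell}. Put $e_n\coloneqq\sum_{i\le n}(m_i-\E[X_i])$, with
$e_0=0$. Once $m_1,\dots,m_{n-1}$ are fixed, $\langle e_{n-1},X_n-\E[X_n]\rangle$ has mean zero, so
one of the finitely many values of $X_n$ makes it nonpositive. Let $m_n$ be such a value. Then
$\|e_n\|^2\le\|e_{n-1}\|^2+4$, and so $\|\bar m_n-\E[\bar X_n]\|\le2/\sqrt n$ for all $n$.
\end{remark}

\subsection{A Comparison to the Proof of Fr\"ohlich and Williamson}\label{sec:comparefw}
The only earlier proof of the full theorem known to us is that of \citet[Appendix~A.2]{fw}. It
builds on \citet{fdw}, who treat the case where $\mM$ consists of the vertices of the simplex. We
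keep three of its ideas: passing from relative frequencies to $\bar m_n$ by the strong law, moving
through $\mN$ along $\varepsilon$-chains, and inserting further measures at a set of indices of
density zero. The difference lies in how the averages are made to follow the chains, which takes up
most of their proof. There, three tasks arise.
\begin{enumerate}
\item \emph{Approximation.} Each target is approximated by the average of a finite word over $\mM$,
using Carath\'eodory's theorem and rounding the weights, with an error bound in terms of the length
of the word. We use the weights as they are, as probabilities.
\item \emph{Growth.} Finer approximations need longer words, and a partly written word can pull the
average away from $\mN$. A separate ``stay and grow'' phase therefore lengthens the sequence before
each refinement. In our proof a single draw already has the right expectation, so there are no
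words, and the blocks do not depend on $\mM$, $\mN$ or $k$.
\item \emph{Steering.} A word is repeated until the average enters a prescribed ball, and an
induction maintains bounds on position, length and excursions. Our $X_i$ never refer to the current
average, and \eqref{eq:key} covers all times at once.
\end{enumerate}

The original argument also derives the additional claim from the assertion that every point of $\mN$
can be made a cluster point of the measures $m_i$ themselves. That assertion is too strong: it fails
if $\mM$ is finite and $\mN\not\subseteq\mM$. The theorem is unaffected, since only the points of
$\mM$ are required, and \ref{c2} supplies them.

\subsection{A Comparison to Work on Digit Frequencies and Laws of Large Numbers}
\label{sec:compareother}
The realization of closed connected sets as limit sets of frequencies has a longer history. See
\citet{volkmann} and \citet{colebrook} for digit expansions, \citet{sigmund} for dynamical systems
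with the specification property, and \citet{winkler} for sequences in compact metric spaces. The
standard technique in this area follows a slow sequence of targets on rapidly growing blocks, and we
owe that outline to it. It fills the blocks with long deterministic pieces, however. Even in its
leanest form it must approximate each target by a word, choose block lengths recursively in view of
both the past and the next word, and account for incomplete words. Random choice removes these three
steps.

Lemma~\ref{lem:slow} is classical. For (b) see \citet{asic}, and for the use of chains as in (a)
see, for example, \citet{glab}. Replacing a convex combination by independent samples is Maurey's
empirical method \citep{pisier}. Among generalized laws of large numbers, the closest result we know
is due to \citet[Theorems~2.1 and~2.2]{zhang}. For real-valued variables under a sublinear
expectation, he obtains a probability measure under which sample averages follow the averages of
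prescribed values in the mean interval, and he realizes subintervals as sets of cluster points. Our
proof shares the idea of prescribing the means first.

\section{Discussion}\label{sec:discussion}
Each condition in Theorem~\ref{thm:main} has one role in the construction. Connectedness lets the
targets move slowly, closedness keeps their cluster points inside $\mN$, and membership in
$\cobar(\mM)$ makes them, up to a vanishing error, expectations of random elements of $\mM$. The
construction also shows why the two manifestations of imprecision can be prescribed together. The
indices $j!$ alone make every measure in $\mM$ a cluster point, while the remaining indices alone
determine $\mN$.

The proof is asymptotic and gives no practical bound on how soon the relative frequencies explore
$\mN$. Like the theorem, it does not address the estimation of $\mN$ from finitely many
observations.

\begin{thebibliography}{99}

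\bibitem[A\v{s}i\'c \& Adamovi\'c(1970)]{asic}
M.~D. A\v{s}i\'c and D.~D. Adamovi\'c. Limit points of sequences in metric spaces.
\emph{American Mathematical Monthly}, 77:613--616, 1970.

\bibitem[Blackwell(1956)]{blackwell}
D.~Blackwell. An analog of the minimax theorem for vector payoffs.
\emph{Pacific Journal of Mathematics}, 6:1--8, 1956.

\bibitem[Chung(2001)]{chung}
K.~L. Chung. \emph{A Course in Probability Theory}. Academic Press, 3rd edition, 2001.

\bibitem[Colebrook(1970)]{colebrook}
C.~M. Colebrook. The Hausdorff dimension of certain sets of nonnormal numbers.
\emph{Michigan Mathematical Journal}, 17:103--116, 1970.

\bibitem[Cozman \& Chrisman(1997)]{cozman}
F.~Cozman and L.~Chrisman. Learning convex sets of probability from data.
Technical Report CMU-RI-TR 97-25, Carnegie Mellon University, 1997.

\bibitem[Fr\"ohlich \& Williamson(2024)]{fw}
C.~Fr\"ohlich and R.~C. Williamson. Data models with two manifestations of imprecision.
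arXiv:2404.09741, 2024.

\bibitem[Fr\"ohlich et~al.(2024)]{fdw}
C.~Fr\"ohlich, R.~Derr, and R.~C. Williamson. Strictly frequentist imprecise probability.
\emph{International Journal of Approximate Reasoning}, 168:109148, 2024.

\bibitem[G{\l}ab \& Marchwicki(2016)]{glab}
S.~G{\l}ab and J.~Marchwicki. On the set of limit points of conditionally convergent series.
arXiv:1604.06255, 2016.

\bibitem[Pisier(1981)]{pisier}
G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey.
\emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, expos\'e~5. \'Ecole Polytechnique, 1981.

\bibitem[Sigmund(1974)]{sigmund}
K.~Sigmund. On dynamical systems with the specification property.
\emph{Transactions of the American Mathematical Society}, 190:285--299, 1974.

\bibitem[Volkmann(1958)]{volkmann}
B.~Volkmann. \"Uber Hausdorffsche Dimensionen von Mengen, die durch Zifferneigenschaften
charakterisiert sind.~VI. \emph{Mathematische Zeitschrift}, 68:439--449, 1958.

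\bibitem[Walley \& Fine(1982)]{walleyfine}
P.~Walley and T.~L. Fine. Towards a frequentist theory of upper and lower probability.
\emph{The Annals of Statistics}, 10(3):741--761, 1982.

\bibitem[Williams(1991)]{williams}
D.~Williams. \emph{Probability with Martingales}. Cambridge University Press, 1991.

\bibitem[Winkler(1997)]{winkler}
R.~Winkler. On the distribution behaviour of sequences.
\emph{Mathematische Nachrichten}, 186:303--312, 1997.

\bibitem[Zhang(2023)]{zhang}
L.-X. Zhang. The limit points of the strong law of large numbers under sub-linear expectations.
arXiv:2311.11100, 2023.

\end{thebibliography}

\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:slln}}\label{app:slln}
This is Rajchman's classical argument; see \citet[Theorem~5.1.2]{chung}.

\begin{proof}
Let $S_n\coloneqq\sum_{i=1}^n(X_i-\E[X_i])$. The summands are independent, centred and of norm at
most $2$, so $\E\|S_n\|^2\le4n$. Hence $\E\sum_l\|S_{l^2}/l^2\|^2\le\sum_l4/l^2<\infty$, which
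forces $S_{l^2}/l^2\to0$ almost surely. For $l^2\le n<(l+1)^2$ we have $n-l^2\le2l$, and therefore
$\|S_n\|/n\le\|S_{l^2}\|/l^2+4/l\to0$ almost surely.
\end{proof}

\end{document}
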